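# Optimal Dependence on Feature Estimation Errors in Learning with Discrete Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak features learning, some inputs are missing, ambiguous or misobserved, and a label predictor is trained with the help of models that estimate their exact values. Sugiyama and Uchida (2025) bounded the excess risk of this predictor. If the total estimation error is $\varepsilon$, their bound contains a term of order $\sqrt{\varepsilon}\,n^{-1/4}$ and an error floor of order at least $\varepsilon$. We determine the optimal dependence on $\varepsilon$.

Under their assumptions, we remove the $n^{-1/4}$ term and obtain the optimal coefficient of $\varepsilon$. This floor is unavoidable when the same estimates are used at test time. For the risk on exact inputs, our main result shows when it can be removed. We construct a corrected learner and prove matching minimax bounds, up to constant factors, for every finite memoryless observation channel with $m\gtrsim\log n$ weak features. There are four rates. The optimal coefficient of $\varepsilon$, capped at one, is $1/\log n$ for missing values, $\log(em/\log n)/\log n$ for complementary features, $\sqrt m/\log^{3/2}n$ for misobservations, and $1$ for non-identifiable channels. In particular, consistency does not require the estimation error to vanish.

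## 1. Introduction

Training data often contain weak features (WFs), whose exact values are unavailable. A value may be missing, replaced by a candidate set, or recorded incorrectly. A common remedy is to estimate the exact values from the ordinary features by models $\boldsymbol g$, and to train a label prediction model $f$ on the estimates.

Sugiyama and Uchida (2025) unified such methods as weak features learning (WFL). Their main result, Theorem 4.2, bounds the excess risk of $f$ in terms of the sum $\varepsilon$ of the error probabilities of $\boldsymbol g$. The bound tends to zero only if $\varepsilon$ does, so their consistency theorem assumes that the WFs are deterministic functions of the ordinary features. Under that assumption the WFs carry no additional information about the label. It is therefore important to know how much of the dependence on $\varepsilon$ is necessary.

Our contributions are the following.

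1. For the same learner, risk and assumptions as their Theorem 4.2, we prove a bound that is always at most half of theirs. It has no $n^{-1/4}$ term, weights each WF by its importance, and has the optimal coefficient of $\varepsilon$. This step is elementary (Section 4.2).

2. We construct a learner that uses the weak observations to correct the errors of $\boldsymbol g$ (Section 3.3). For the risk on exact inputs, a correction of order $k$ reduces the floor to $O(\varepsilon/k)$. The estimation errors of different WFs may be arbitrarily dependent. For missing values, the statistical cost of the correction does not depend on the number of WFs (Section 4.2).

3. We divide all finite observation channels into four types and determine the minimax excess risk for each. The lower bounds hold for all learners. They yield necessary and sufficient conditions for uniform consistency with a fixed estimation error (Section 4.3).

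4. We identify the types of the standard WFs. Candidate sets that exclude two values and complementary features, which exclude one, have different rates (Section 5).

## 2. Related work

### 2.1. Learning Problems with Incomplete Features

WFL includes impute-then-regress (Le Morvan et al., 2021) and complementary features learning (Sugiyama & Uchida, 2024). We know of no later improvement of the general bound of Sugiyama and Uchida (2025).

A known corruption can be inverted to obtain an unbiased loss (Natarajan et al., 2013; van Rooyen & Williamson, 2015). With $m$ independently corrupted features, the resulting bounds grow exponentially in $m$. Correcting imputations with observed values goes back to Robins et al. (1994). Recent versions allow black-box imputers and concern inference on parameters (Chen et al., 2025).

The closest learning results concern independent erasures during training. Choudhury et al. (2026) give minimax bounds for well-specified logistic regression. Kou et al. (2026) show that learning margin-$\gamma$ halfspaces to constant accuracy takes $\exp(\Theta(\min\{m,\gamma^{-1/2}\}))$ samples. These results use the structure of the predictor. Ours use the accuracy of $\boldsymbol g$, and cover general hypothesis classes, agnostic labels and all finite channels.

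### 2.2. Recovering Distributions from Weak Observations

Population recovery asks for the probability of each string, given corrupted strings (Dvir et al., 2012; Moitra & Saks, 2013). Polyanskiy et al. (2017) and De et al. (2017) determined its complexity for binary erasures and bit flips. Estimating one probability to accuracy $\alpha$ takes $\mathrm{poly}(1/\alpha)$ samples under erasures and, for large $m$, $\exp(\Theta(m^{1/3}\log^{2/3}(1/\alpha)))$ samples under bit flips. The contrast between our Types I and III originates there. Learning with an arbitrary bounded loss requires control of the bias *summed over all strings*, which Lemma 4.1 provides.

We borrow two techniques. The first is Poisson smoothing of an alternating series, due to Orlitsky et al. (2016) and applied to population recovery by Polyanskiy et al. (2017). We shift the Poisson law to make the bias summable. The second is moment matching on perfect squares, due to Špalek (2008) and also used by Kou et al. (2026).

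## 3. Formulation

### 3.1. Review of Discrete WFL

An instance is $\boldsymbol X=(\boldsymbol X^{\rm w},\boldsymbol X^{\rm o})$. Here $\boldsymbol X^{\rm w}$ holds the exact values of $m$ discrete WFs and $\boldsymbol X^{\rm o}$ holds the ordinary features. The pair $(\boldsymbol X,Y)$ has law $p_*$. The learner receives a set $\overline S$ of $n$ independent copies of $(\overline{\boldsymbol X}^{\rm w},\boldsymbol X^{\rm o},Y)$, where $\overline{\boldsymbol X}^{\rm w}$ is the weak observation.

The loss $l$ takes values in $[0,U_l]$ and is $L_l$-Lipschitz in its first argument. The models $\boldsymbol g=(g_1,\dots,g_m)$ are fixed, or trained on independent data. Define

$$R_l(f)=\mathbb E\,l(f(\boldsymbol X),Y),\qquad R_{l,\boldsymbol g}(f)=\mathbb E\,l(f(\boldsymbol g(\boldsymbol X^{\rm o}),\boldsymbol X^{\rm o}),Y).$$

Let $N$ be the number of $j$ with $g_j(\boldsymbol X^{\rm o})\ne X_j^{\rm w}$, and put

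$$R_{01,j}(g_j)=\mathbb P(g_j(\boldsymbol X^{\rm o})\ne X^{\rm w}_j),\qquad \varepsilon_{\boldsymbol g}=\sum_jR_{01,j}(g_j)=\mathbb EN .$$

The two losses agree when $N=0$, so

$$|R_l(f)-R_{l,\boldsymbol g}(f)|\le U_l\varepsilon_{\boldsymbol g}.\tag{3.1}$$

Let $f_{\mathcal F}$ minimize $R_l$ over a class $\mathcal F$, and let $f_{\boldsymbol g,\overline S}$ minimize the empirical version of $R_{l,\boldsymbol g}$. As usual, we assume that minimizers exist and suprema are measurable. Let $\mathfrak R_n^*$ and $\mathfrak R_n^{\boldsymbol g}$ be the Rademacher complexities of $\mathcal F$ on exact and estimated inputs. Theorem 4.2 of Sugiyama and Uchida (2025) states that, with probability at least $1-\delta$,

$$\begin{aligned}R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})\le{}&4\Big(L_l\mathfrak R_n^*+L_l\mathfrak R_n^{\boldsymbol g}+U_l\sqrt{\tfrac{\log(4/\delta)}{2n}}\Big)+2U_l\varepsilon_{\boldsymbol g}\\&+2\sqrt{2U_l\varepsilon_{\boldsymbol g}}\Big(R_l(f_{\mathcal F})+4L_l\mathfrak R_n^*+2U_l\sqrt{\tfrac{\log(4/\delta)}{2n}}\Big)^{1/2}.\end{aligned}\tag{3.2}$$

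They also consider exact values at test time, where the target is $R_l$. Their Theorem 3.1 transfers (3.2) to that case at an additional cost of $U_l\varepsilon_{\boldsymbol g}$.

### 3.2. Four Types of Discrete WFs

The corrected learner uses two further assumptions. Neither is needed in Theorem 4.2 below.

First, the complexity of $\mathcal F$ is at most $d$, in the following sense. For all $t$ and all inputs $\boldsymbol x_1,\dots,\boldsymbol x_t$, with independent uniform signs $\sigma_i$,

$$L_l\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^t\sigma_if(\boldsymbol x_i)\le U_l\sqrt{dt}.\tag{3.3}$$

Bounds of this form are standard for VC classes, and for norm-bounded kernel machines and neural networks.

Second, each WF takes values in a finite set $\mathcal A$ and is observed through a known channel $Q=(Q_a)_{a\in\mathcal A}$ with finitely many outputs. Given $(\boldsymbol X,Y)$, the observations $\overline X_j^{\rm w}\sim Q_{X_j^{\rm w}}$ are independent. We assume that the supports of some two rows intersect, since otherwise the exact values are observed.

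Let $Z_b=\{s:Q_b(s)=0\}$. An observation in $Z_b$ refutes the estimate $b$.

**Definition 3.1.** The channel has

- **Type I** if, for every $b$, the restrictions to $Z_b$ of the rows $Q_a$, $a\ne b$, are linearly independent;
- **Type II** if it does not have Type I, its rows are linearly independent, and $Q_a(Z_b)>0$ for all $a\ne b$;
- **Type III** if its rows are linearly independent and $Q_a(Z_b)=0$ for some $a\ne b$;
- **Type IV** if its rows are linearly dependent.

Type I implies that the rows are independent and that $Q_a(Z_b)>0$ for $a\neq b$. Hence every channel has exactly one type. For $t\ge1$, set

$$\psi(t)=\begin{cases}1&\text{(Type I)},\\ \log(et)&\text{(Type II)},\\ t^{1/3}&\text{(Type III)},\end{cases}\qquad\quad \Psi(k)=k\,\psi(m/k).$$

In Type I we put $\Psi(k)=k$ for all $k>0$. Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $Q$.

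### 3.3. A Corrected Learning Algorithm

Suppose that $Q$ has Type I, II or III. By linear independence, for $a\ne b$ there is a function $w_{b,a}$ such that

$$\sum_sQ_{a'}(s)w_{b,a}(s)=\mathbb 1[a'=a]\qquad\text{for all }a'\in\mathcal A.$$

In Type I we can and do choose it to vanish outside $Z_b$. Let $v_b(s)=\mathbb 1[s\notin Z_b]$ in Types I and II, and let $v_b\equiv1$ in Type III. Define

$$q_{b,a}=\sum_sQ_a(s)v_b(s),\qquad u_b=\sum_{a\ne b}q_{b,a}w_{b,a}.$$

Fix an integer $k\ge1$. Let $\Pi$ be Poisson with mean $16k$, and set

$$\omega_i=\frac{\mathbb P(\Pi\ge2k+i)}{\mathbb P(\Pi\ge2k)}.$$

In Types I and II, put $p=\min_{a\ne b}Q_a(Z_b)$ and $M=\lceil200k/p\rceil$. In Type III, put $M=m$.

Consider an estimate $\boldsymbol b\in\mathcal A^m$, an observation $\boldsymbol s$, and a candidate $\boldsymbol z\in\mathcal A^m$ for the exact values. With $A=\{j:z_j\ne b_j\}$, give the candidate the signed weight

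$$T_{\boldsymbol b}(\boldsymbol s,\boldsymbol z)=\mathbb 1[|A|\le k]\prod_{j\in A}w_{b_j,z_j}(s_j)\sum_{\substack{B\subseteq[m]\setminus A\\|B|\le M}}(-1)^{|B|}\omega_{|B|}\prod_{j\in B}u_{b_j}(s_j)\prod_{j\notin A\cup B}v_{b_j}(s_j).\tag{3.4}$$

The first product estimates whether the candidate is correct on $A$. The sum is a smoothed inclusion–exclusion estimate of whether $\boldsymbol b$ is correct elsewhere.

**Definition 3.2.** The *corrected learner of order $k$* is

$$\widetilde f_k\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sum_{\boldsymbol z}T_{\boldsymbol g(\boldsymbol x_i^{\rm o})}(\bar{\boldsymbol x}_i^{\rm w},\boldsymbol z)\,l(f(\boldsymbol z,\boldsymbol x_i^{\rm o}),y_i).$$

## 4. Theoretical analysis

Section 4.1 bounds the bias and size of the weights. Section 4.2 derives error bounds for the two learners, and Section 4.3 establishes minimax optimality.

### 4.1. An Analytical Tool

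The following lemma is proved in Appendix A.1.

**Lemma 4.1.** *Let $Q$ have Type I, II or III. Let $k\ge1$, with $k\le m$ in Types II and III. Fix $\boldsymbol b,\boldsymbol x\in\mathcal A^m$ that differ in $N$ coordinates, and draw $s_j\sim Q_{x_j}$ independently. Then*

$$\sum_{\boldsymbol z}\big|\mathbb E\,T_{\boldsymbol b}(\boldsymbol s,\boldsymbol z)-\mathbb 1[\boldsymbol z=\boldsymbol x]\big|\le\mathbb 1[N>k]+5^{-k}\mathbb 1[N\ge1].\tag{4.1}$$

*Moreover, $V=\sum_{\boldsymbol z}|T_{\boldsymbol b}(\boldsymbol s,\boldsymbol z)|$ has these properties.*

- *In Types I and II, $V\le e^{C\Psi(k)}$.*
- *In Type I, $V=1$ almost surely if $N=0$.*
- *In Type III, $(\mathbb EV^2)^{1/2}\le e^{C\Psi(k)}$ and $V\le e^{Cm}$.*

The bias in (4.1) stays bounded even when $N$ is much larger than $k$. This is why no independence or tail assumption on the estimation errors is needed.

### 4.2. Analysis of Learning the Label Prediction Model

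We first sharpen (3.2). Define the importance $I_j$ of the $j$-th WF as the supremum of $|l(f_{\mathcal F}(\boldsymbol x),y)-l(f_{\mathcal F}(\boldsymbol x'),y)|$ over labels $y$ and inputs that differ only in that WF. Thus $0\le I_j\le U_l$.

**Theorem 4.2.** *Under the assumptions of Section 3.1, with probability at least $1-\delta$,*

$$R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})\le\sum_jI_jR_{01,j}(g_j)+2L_l\mathfrak R_n^{\boldsymbol g}+U_l\sqrt{\frac{2\log(1/\delta)}n}.\tag{4.2}$$

*In expectation, the bound holds without its last term. For each $\varepsilon\le1/2$, there is a problem with $\varepsilon_{\boldsymbol g}=\varepsilon$ in which every predictor $f$ satisfies $R_{l,\boldsymbol g}(f)-R_l(f_{\mathcal F})\ge U_l\varepsilon$.*

The proof, in Appendix A.2, is a change-of-distribution argument of the kind used in domain adaptation (Ben-David et al., 2010). The right side of (4.2) is at most half of the first line of (3.2), and the second line of (3.2) disappears. The weights $I_j$ also address the question about feature importance in Appendix D of Sugiyama and Uchida (2025).

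The lower bound in Theorem 4.2 arises from using incorrect inputs at test time. The effect of incorrect inputs on *training* can be reduced further. The next theorem is proved in Appendix A.3.

**Theorem 4.3.** *Assume the conditions of Section 3.2, and let $Q$ and $k$ be as in Lemma 4.1. Put $\Lambda_k=e^{C\Psi(k)}$ for a sufficiently large $C$. Then*

$$R_l(\widetilde f_k)-R_l(f_{\mathcal F})\le U_l\big\{\mathbb P(N>k)+5^{-k}\mathbb P(N\ge1)\big\}+\Phi\le\frac{2U_l\varepsilon_{\boldsymbol g}}{k+1}+\Phi,\tag{4.3}$$

*where $\Phi\ge0$ is a random variable with*

$$\mathbb E\Phi\le2U_l\sqrt{\frac dn}\times\begin{cases}1+\Lambda_k\sqrt{\min\{1,\varepsilon_{\boldsymbol g}\}}&\text{(Type I)},\\ \Lambda_k&\text{(Types II and III)}.\end{cases}$$

*In Types I and II, $\Phi\le\mathbb E\Phi+U_l\Lambda_k\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.*

If estimators $\boldsymbol g'$ are used at test time, (3.1) gives the same bound for $R_{l,\boldsymbol g'}(\widetilde f_k)-R_l(f_{\mathcal F})$ with $U_l\varepsilon_{\boldsymbol g'}$ added. Thus the training-time estimation error is divided by $k+1$, and only the test-time error is paid in full.

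The bound improves when $N$ has light tails. For example, if the $m$ error events are independent, then $\mathbb P(N>k)\le5^{-k}\mathbb E5^N\le5^{-k}e^{4\varepsilon_{\boldsymbol g}}$. In Type I, taking $k$ to be a small multiple of $\log(n/d)$ then gives expected excess risk $\lesssim U_le^{4\varepsilon_{\boldsymbol g}}(d/n)^c$, for every $m$.

### 4.3. Analysis of the Minimax Error

Normalize $U_l=1$ and define

$$\mathcal M_Q(n,m,d,\varepsilon)=\sup_{\mathcal X^{\rm o},\,l,\,\mathcal F,\,\boldsymbol g}\ \inf_{\widehat f}\ \sup_{p_*:\ \varepsilon_{\boldsymbol g}\le\varepsilon}\big\{\mathbb ER_l(\widehat f)-R_l(f_{\mathcal F})\big\}.$$

The first supremum is over problems satisfying (3.3). The infimum is over all learners, which may be randomized and may output predictors outside $\mathcal F$. Define $\lambda$ and $k^*$ by the following table.

| Type | $\lambda$ | $k^*$ |
|---|---|---|
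| I | $\log(e+n\varepsilon/d)$ | $\lambda$ |
| II | $\log(e+n\varepsilon^2/d)$ | $\lambda/\log(em/\lambda)$ |
| III | $\log(e+n\varepsilon^2/d)$ | $\lambda^{3/2}/\sqrt m$ |
| IV | $0$ | $0$ |

Our main result is proved in Appendix A.4.

**Theorem 4.4.** *For every channel $Q$ as in Section 3.2, there is a constant $C_Q\ge1$ such that, for all integers $n\ge d\ge1$, all $\varepsilon>0$, and all $m\ge\max\{1,C_Q\lambda\}$,*

$$\mathcal M_Q(n,m,d,\varepsilon)\asymp\min\Big\{1,\ \sqrt{\frac dn}+\frac{\varepsilon}{1+k^*}\Big\}.\tag{4.4}$$

*The rate is attained by $\widetilde f_k$ with $k\asymp k^*$, or by $f_{\boldsymbol g,\overline S}$ when $k^*$ is below a constant.*

A learner that discards the weak observations once $\boldsymbol g$ is fixed faces a channel with a single output, which has Type IV. Its worst-case excess risk is therefore at least of order $\min\{1,\varepsilon\}$. Consequently, no sharper analysis of $f_{\boldsymbol g,\overline S}$ could give the gain in (4.4).

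Theorem 4.4 also determines when consistency is possible without an improving $\boldsymbol g$. The proof is in Appendix A.5.

**Corollary 4.5.** *Fix $d$ and $\varepsilon>0$, and let $(m_n)$ be any sequence of positive integers. Then $\mathcal M_Q(n,m_n,d,\varepsilon)\to0$*

- *always in Type I, with $\mathcal M_Q=O(1/\log n)$;*
- *if and only if $\log m_n=o(\log n)$ in Type II;*
- *if and only if $m_n=o(\log^3n)$ in Type III;*
- *never in Type IV.*

## 5. Application to Representative WFs

Let $K=|\mathcal A|$.

**Missing values have Type I.** Suppose that a value is revealed with probability $p\in(0,1)$. Then $Z_b=\mathcal A\setminus\{b\}$, and the restricted rows $p\delta_a$ are independent.

**Candidate sets of size $2\le t\le K-2$ have Type I.** Suppose that the observation is a uniform $t$-set containing the exact value. Then $Z_b$ consists of the $t$-subsets of $\mathcal A\setminus\{b\}$. A linear relation among the restricted rows has coefficients summing to zero on each such subset. Exchanging one element shows that all coefficients are equal, and hence zero.

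**Complementary features have Type II for $K\ge3$.** Here $Q_a$ is uniform on $\mathcal A\setminus\{a\}$. The channel matrix has eigenvalues $1$ and $-1/(K-1)$, and $Q_a(Z_b)=1/(K-1)$ for $a\ne b$. Since $Z_b=\{b\}$, the $K-1$ restricted rows are dependent. A refutation shows that an estimate is wrong but does not indicate its replacement.

**Misobservations have Type III.** Let $Q_a=(1-\zeta)\delta_a+\zeta\,\mathrm{Unif}(\mathcal A)$ with $0<\zeta<1$. The channel matrix is invertible and every $Z_b$ is empty.

## 6. Conclusion

We determined how feature estimation errors affect label prediction in discrete WFL. When the estimates are also used at test time, their worst-case cost is linear, with coefficient $U_l$. For prediction on exact inputs, the optimal cost is smaller by a factor of order $1+k^*$. The form of this factor depends on which estimates the channel can refute, and on what a refutation reveals about the exact value.

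## A. Proofs

We use three standard facts (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Write $\widehat{\mathbb E}$ for the sample average.

- *Symmetrization.* $\mathbb E\sup_h(\mathbb E-\widehat{\mathbb E})h$ is at most twice the expected Rademacher complexity of the class of functions $h$.
- *Contraction.* If each $\phi_i$ is $L$-Lipschitz and $\mathcal Y\subseteq\mathbb R^n$, then $\mathbb E_\sigma\sup_{y\in\mathcal Y}\sum_i\sigma_i\phi_i(y_i)\le L\,\mathbb E_\sigma\sup_{y\in\mathcal Y}\sum_i\sigma_iy_i$.
- *McDiarmid's inequality.* If changing one of $n$ independent samples changes $\Phi$ by at most $2B/n$, then $\Phi\le\mathbb E\Phi+B\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

### A.1. Proof of Lemma 4.1

For integers $t,\ell\ge0$, define

$$h(t,\ell)=\sum_{i=0}^t(-1)^i\binom ti\omega_{\ell+i}.$$

**Lemma A.1.** *For all $t,\ell\ge0$,*

$$|h(t,\ell)|\le\omega_\ell\le(16k)^\ell/\ell!.\tag{A.1}$$

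*For all $t\ge1$,*

$$(k+1)\binom{t+k}k|h(t,0)|\le10^{-k}.\tag{A.2}$$

*Proof.* Let $\pi_x(r)=e^{-r}r^x/x!$ and

$$\Delta_{t,\ell}(r)=\sum_{i=0}^t(-1)^i\binom ti\pi_{\ell+i}(r).$$

Since $\pi_x'=\pi_{x-1}-\pi_x$, the function $\Delta_{t,\ell}$ is the derivative $\pi_{t+\ell}^{(t)}$. Direct summation gives

$$\sum_{x\ge0}\frac{\pi_x(r+y)\pi_x(r+y')}{\pi_x(r)}=e^{yy'/r}.$$

Comparing coefficients of $(yy')^t$ yields $\sum_x\pi_x^{(t)}(r)^2/\pi_x(r)=t!/r^t$. Keeping only the term $x=t+\ell$, we obtain a classical bound for Laguerre functions:

$$|\Delta_{t,\ell}(r)|\le e^{-r/2}r^{\ell/2}\sqrt{t!/(t+\ell)!}.\tag{A.3}$$

In particular, $|\Delta_{t,0}|\le1$. For $\ell\ge1$, the beta integral gives $\pi_{\ell+i}(r)=\int_0^r\pi_{\ell-1}(r-y)\pi_i(y)\,dy$. Hence

$$|\Delta_{t,\ell}(r)|=\Big|\int_0^r\pi_{\ell-1}(r-y)\Delta_{t,0}(y)\,dy\Big|\le\int_0^r\pi_{\ell-1}(y)\,dy=\sum_{x\ge\ell}\pi_x(r).\tag{A.4}$$

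Now take $r=16k$ and $\rho=\mathbb P(\Pi\ge2k)$. Chebyshev's inequality gives $\rho\ge1/2$. We have $h(0,\ell)=\omega_\ell$, and for $t\ge1$ Pascal's rule gives

$$h(t,\ell)=\sum_{i=0}^{t-1}(-1)^i\binom{t-1}i(\omega_{\ell+i}-\omega_{\ell+i+1})=\rho^{-1}\Delta_{t-1,\,2k+\ell}(r).$$

Thus (A.4) proves the first inequality in (A.1). The second follows by summing $\pi_{x+\ell}(r)\le\pi_x(r)r^\ell/\ell!$ over $x\ge2k$.

Finally, (A.3) gives

$$\binom{t+k}k|h(t,0)|\le\frac{2e^{-8k}(16k)^k}{k!}\prod_{i=1}^k\frac{t+i}{\sqrt{(t+2i-2)(t+2i-1)}}.$$

The first factor of the product is at most $\sqrt2$, and the others are at most one. Since $k!\ge(k/e)^k$ and $k+1\le2^k$, the left side of (A.2) is at most $2\sqrt2\,(32e^{-7})^k\le10^{-k}$. ∎

*Proof of Lemma 4.1.* Let $D=\{j:x_j\ne b_j\}$, and put $q_j=q_{b_j,x_j}$ for $j\in D$.

**Bias.** For $j\notin D$, the means of $u_{b_j}(s_j)$ and $v_{b_j}(s_j)$ are $0$ and $1$. For $j\in D$, both means are $q_j$. The mean of $w_{b_j,z_j}(s_j)$ is $\mathbb 1[z_j=x_j]$.

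By independence, (3.4) has mean zero unless $|A|\le k$, $A\subseteq D$, and $\boldsymbol z$ agrees with $\boldsymbol x$ on $A$. In that case its mean is

$$\Big(\prod_{j\in D\setminus A}q_j\Big)\sum_{i\le M}(-1)^i\binom{N-|A|}i\omega_i.\tag{A.5}$$

For $A=D$ this equals one. Hence $\boldsymbol z=\boldsymbol x$ contributes exactly $\mathbb 1[N>k]$ to (4.1). All other contributions come from $A\subsetneq D$, and there are none if $N=0$.

Suppose that $N\ge1$, and first omit the restriction $i\le M$ in (A.5). We have $q_j\le1$, and $\binom{t+\alpha}\alpha\le\binom{t+k}k$ for $\alpha\le k$. By (A.2) with $t=N-\alpha$, the other contributions total at most

$$\sum_{\alpha=0}^{\min\{k,N-1\}}\binom N\alpha|h(N-\alpha,0)|\le10^{-k}.$$

In Type III the restriction has no effect. In Types I and II we have $q_j\le1-p$, so restoring it adds at most

$$\sum_{\alpha\le k}\sum_{i>M}\binom N\alpha\binom{N-\alpha}i(1-p)^{N-\alpha}\omega_i\le\sup_{i>M}\,(2/p)^{k+i}\omega_i.$$

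Here we used the multinomial identity

$$\sum_{\alpha+i\le N}\binom N\alpha\binom{N-\alpha}i(p/2)^{\alpha+i}(1-p)^{N-\alpha-i}=1.$$

For $i>M$, (A.1) gives $(2/p)^i\omega_i\le(32ek/(pi))^i\le2^{-i}$. The supremum is therefore at most $(2/p)^k2^{-200k/p}\le10^{-k}$. Since $2\cdot10^{-k}\le5^{-k}$, (4.1) follows.

**Size in Type I.** Let $\kappa=\max\{1,\max_{b,s}\sum_{a\ne b}|w_{b,a}(s)|\}$, so that $|u_b|\le\kappa$. In every type, after summing over the values of $\boldsymbol z$ on $A$, a pair $(A,B)$ contributes at most $\kappa^{|A|+|B|}$ to $V$.

In Type I, $w_{b,a}$ and $u_b$ vanish outside $Z_b$, while $v_b$ vanishes on $Z_b$. A nonzero term must therefore have $A\cup B=\{j:s_j\in Z_{b_j}\}$, and this set must have at most $k+M$ elements. Thus $V\le(2\kappa)^{k+M}$. If $N=0$, the set is almost surely empty and $V=1$.

**Size in Type II.** For any integer $J\ge0$ and $k\le m$,

$$\sum_{i\le J}\binom mi\le(m/k)^J(1+k/m)^m\le e^k(m/k)^J.\tag{A.6}$$

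Counting the sets $A\cup B$ and their partitions gives $V\le e^k(2\kappa m/k)^{k+M}\le e^{Ck\log(em/k)}$.

**Size in Type III.** Counting all disjoint pairs $(A,B)$ gives $V\le(1+2\kappa)^m$.

Let $W_A$ be the sum over $B$ in (3.4). Write $u_{b_j}(s_j)=\mathbb 1[j\in D]+\xi_j$. The $\xi_j$ are independent and centered, with variances at most $\kappa^2$. Expanding the products gives

$$W_A=\sum_{E\subseteq[m]\setminus A}(-1)^{|E|}\,h\big(|D\setminus(A\cup E)|,\,|E|\big)\prod_{j\in E}\xi_j.$$

The products for distinct $E$ are orthogonal. By (A.1), $\binom m\ell\le m^\ell/\ell!$, and $\sum_\ell(y^\ell/\ell!)^3\le e^{3y}$,

$$\mathbb EW_A^2\le\sum_{\ell\ge0}\frac{(256\kappa^2mk^2)^\ell}{(\ell!)^3}\le\exp\big(3(256\kappa^2mk^2)^{1/3}\big).$$

Since $V\le\sum_{|A|\le k}\kappa^{|A|}|W_A|$, Minkowski's inequality and (A.6) give

$$(\mathbb EV^2)^{1/2}\le(e\kappa m/k)^k\exp\big(\tfrac32(256\kappa^2mk^2)^{1/3}\big)\le e^{Ck(m/k)^{1/3}}.\qquad∎$$

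### A.2. Proof of Theorem 4.2

Replace the exact values by their estimates one coordinate at a time. This gives

$$R_{l,\boldsymbol g}(f_{\mathcal F})-R_l(f_{\mathcal F})\le\sum_jI_jR_{01,j}(g_j).$$

Let $\ell_f=l(f(\boldsymbol g(\boldsymbol X^{\rm o}),\boldsymbol X^{\rm o}),Y)$. By empirical optimality,

$$R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_{l,\boldsymbol g}(f_{\mathcal F})\le\sup_{f\in\mathcal F}(\mathbb E-\widehat{\mathbb E})(\ell_f-\ell_{f_{\mathcal F}}).$$

The term involving $f_{\mathcal F}$ has mean zero. By symmetrization and contraction, the supremum has mean at most $2L_l\mathfrak R_n^{\boldsymbol g}$. One sample changes it by at most $2U_l/n$, so McDiarmid's inequality proves (4.2).

For the lower bound, take labels in $\{\pm1\}$ and the loss $U_ll_0$, where

$$l_0(u,y)=\min\{1,|u-y|/2\},\qquad l_0(u,1)+l_0(u,-1)\ge1\quad(u\in\mathbb R).\tag{A.7}$$

Let $\boldsymbol X^{\rm o}$ be constant. Let a single WF equal $Y$, with $\mathbb P(Y=1)=\varepsilon$, and take $g\equiv-1$. If $\mathcal F$ contains the predictor that returns the WF, then $R_l(f_{\mathcal F})=0$. On the estimated input, any $f$ returns a constant $u$. Its risk is $U_l\{\varepsilon l_0(u,1)+(1-\varepsilon)l_0(u,-1)\}\ge U_l\varepsilon$. ∎

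### A.3. Proof of Theorem 4.3

Let $\widetilde\ell_f$ be the corrected loss of one sample in Definition 3.2, and set

$$\Phi=\sup_{f\in\mathcal F}(\mathbb E-\widehat{\mathbb E})(\widetilde\ell_f-\widetilde\ell_{f_{\mathcal F}})\ge0.$$

A difference of two losses has absolute value at most $U_l$. Applying (4.1) conditionally on $(\boldsymbol X,Y)$ gives, for every $f$,

$$R_l(f)-R_l(f_{\mathcal F})\le\mathbb E(\widetilde\ell_f-\widetilde\ell_{f_{\mathcal F}})+U_l\big\{\mathbb P(N>k)+5^{-k}\mathbb P(N\ge1)\big\}.$$

For $f=\widetilde f_k$, the first term on the right is at most $\Phi$. Markov's inequality and $5^{-k}\le1/(k+1)$ complete the proof of (4.3).

Let $T_i$ be the weights of sample $i$, and let $V_i=\sum_{\boldsymbol z}|T_i(\boldsymbol z)|$. Given the data, draw $\boldsymbol z_i$ from $|T_i|/V_i$, omitting samples with $V_i=0$. The corrected loss of sample $i$ is the conditional mean of

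$$V_i\,\mathrm{sgn}(T_i(\boldsymbol z_i))\,l(f(\boldsymbol z_i,\boldsymbol x_i^{\rm o}),y_i),$$

which is an $L_l$-Lipschitz function of $V_if(\boldsymbol z_i,\boldsymbol x_i^{\rm o})$. Symmetrization, Jensen's inequality and contraction give

$$\mathbb E\Phi\le\frac{2L_l}n\,\mathbb E\sup_f\sum_i\sigma_iV_if(\boldsymbol z_i,\boldsymbol x_i^{\rm o}).$$

Write $V_i=\int_0^\infty\mathbb 1[V_i>t]\,dt$, move the supremum inside the integral, and apply (3.3) to the samples with $V_i>t$. Then

$$\mathbb E\Phi\le\frac{2U_l}n\int_0^\infty\mathbb E\sqrt{d\,\#\{i:V_i>t\}}\,dt\le2U_l\sqrt{\frac dn}\int_0^\infty\sqrt{\mathbb P(V_1>t)}\,dt.$$

We bound the last integral by Lemma 4.1.

- In Type I it is at most $1+\Lambda_k\sqrt{\mathbb P(N\ge1)}$, and $\mathbb P(N\ge1)\le\min\{1,\varepsilon_{\boldsymbol g}\}$.
- In Type II it is at most $\Lambda_k$.
- In Type III, let $\Gamma=e^{C\Psi(k)}\ge1$ be the bound on $(\mathbb EV_1^2)^{1/2}$. The integrand is at most $\min\{1,\Gamma/t\}$ and vanishes beyond $e^{Cm}$. The integral is therefore at most $\Gamma(1+Cm)$. Since $\Psi(k)\ge m^{1/3}$, this is at most $\Lambda_k$ after enlarging the constant in $\Lambda_k$.

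In Types I and II, one sample changes $\Phi$ by at most $2U_l\Lambda_k/n$. McDiarmid's inequality gives the final assertion. ∎

### A.4. Proof of Theorem 4.4

We first prepare two lemmas for the lower bound. Fix $b\in\mathcal A$. For a signed measure $\mu$ on $\mathcal A^t$, write $Q\mu(\boldsymbol s)=\sum_{\boldsymbol x}\mu(\boldsymbol x)\prod_jQ_{x_j}(s_j)$, and define

$$\overline N(\mu)=\sum_{\boldsymbol x}|\mu(\boldsymbol x)|\,\#\{j:x_j\ne b\},\qquad H_1(\mu)=\sum_{\boldsymbol s}|Q\mu(\boldsymbol s)|,\qquad H_2(\mu)=\sum_{\boldsymbol s}\frac{Q\mu(\boldsymbol s)^2}{Q_b^{\otimes t}(\boldsymbol s)}.$$

We use $0/0=0$, and $y/0=\infty$ for $y>0$. For tensor products of measures of $\ell_1$-norm one, $\overline N$ is additive and $H_1,H_2$ are multiplicative. The measure $\delta_b$ has $\overline N=0$ and $H_1=H_2=1$.

**Lemma A.2.** *Let $\mu$ be a signed measure on $\mathcal A^m$ with $\|\mu\|_1=1$. Let $0<\gamma\le1/2$ and $\gamma\overline N(\mu)\le\varepsilon$. If*

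$$\gamma nH_1(\mu)/d\le1/2\qquad\text{or}\qquad\gamma^2nH_2(\mu)/d\le1/16,$$

*then $\mathcal M_Q(n,m,d,\varepsilon)\ge\gamma/4$.*

*Proof.* We use Assouad's method. Take $\mathcal X^{\rm o}=[d]$, $\boldsymbol g\equiv\boldsymbol b=(b,\dots,b)$, and the loss $l_0$ of (A.7). For $\theta\in\{\pm1\}^d$, define

$$f_\theta(\boldsymbol x,i)=\theta_i\,\mathrm{sgn}\,\mu(\boldsymbol x),\qquad p_\theta(\boldsymbol x,i,y)=\frac{(1-\gamma)\delta_{\boldsymbol b}(\boldsymbol x)+\gamma\big(|\mu(\boldsymbol x)|+y\theta_i\mu(\boldsymbol x)\big)}{2d},$$

with $\mathrm{sgn}\,0=1$. Let $\mathcal F=\{f_\theta\}$. By Massart's finite-class bound, the left side of (3.3) is at most $\frac12\sqrt{2td\log2}\le\sqrt{dt}$. Also $\varepsilon_{\boldsymbol g}=\gamma\overline N(\mu)\le\varepsilon$.

On the component of mass $1-\gamma$, the label is a fair sign. Every predictor has mean loss at least $1/2$ there, with equality for $f_\theta$. On the other component, $f_\theta$ has zero loss. Hence $f_\theta$ is optimal under $p_\theta$, and

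$$R_l(f)-R_l(f_\theta)\ge\frac\gamma d\sum_ie_i(f,\theta_i),\qquad e_i(f,y)=\sum_{\boldsymbol x}|\mu(\boldsymbol x)|\,l_0\big(f(\boldsymbol x,i),\,y\,\mathrm{sgn}\,\mu(\boldsymbol x)\big).$$

By (A.7), $e_i(f,1)+e_i(f,-1)\ge1$.

Suppose that $\theta$ and $\theta'$ differ only at $i$. The laws of one observed sample differ only at points $(\boldsymbol s,i,y)$. At such a point they differ by $\gamma|Q\mu(\boldsymbol s)|/d$, and both are at least $Q_b^{\otimes m}(\boldsymbol s)/(4d)$. Their total variation distance is thus $\gamma H_1/d$, and their $\chi^2$-divergence is at most $8\gamma^2H_2/d$.

By subadditivity, Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the total variation distance for $n$ samples is at most

$$\min\big\{\gamma nH_1/d,\ \sqrt{4\gamma^2nH_2/d}\big\}\le1/2.$$

Consequently, $\mathbb E_\theta e_i(\widehat f,\theta_i)+\mathbb E_{\theta'}e_i(\widehat f,\theta_i')\ge1/2$ for every learner. Averaging over $\theta$ and $i$ proves the lemma. ∎

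Write $H=H_1$ in Type I, and $H=H_2$ in Types II and III.

**Lemma A.3.** *In Types I–III, there are $b\in\mathcal A$, constants $c>0$ and $C_0\ge1$, and an integer $t_0\ge1$ with the following property. For every integer $t\ge t_0$, some signed measure $\nu$ on $\mathcal A^t$ satisfies*

$$\|\nu\|_1=1,\qquad\overline N(\nu)\le C_0,\qquad H(\nu)\le e^{-c\psi(t)}.$$

*Proof.* **Type I.** Choose $a\ne b$ whose rows have intersecting supports. For $\nu=\frac12(\delta_a-\delta_b)\otimes\delta_b^{\otimes(t-1)}$, we have $\overline N(\nu)=1/2$ and $H_1(\nu)=\frac12\|Q_a-Q_b\|_1<1$.

**Type II.** Since $Q$ does not have Type I, there are $b$ and numbers $(\beta_a)_{a\ne b}$ with $\sum_{a\ne b}|\beta_a|=1$ such that $\sum_{a\ne b}\beta_aQ_a$ vanishes on $Z_b$. Put $\beta_b=-\sum_{a\ne b}\beta_a$. Then $Q\beta=\phi Q_b$ for a function $\phi$ with mean zero and finite variance $\tau^2$ under $Q_b$. Define

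$$\nu_0=\frac1t\sum_{j=1}^t\delta_b^{\otimes(j-1)}\otimes\beta\otimes\delta_b^{\otimes(t-j)}.$$

This measure has norm at least one, and is supported on strings with at most one entry different from $b$. The density of $Q\nu_0$ with respect to $Q_b^{\otimes t}$ is $t^{-1}\sum_j\phi(s_j)$. Hence $\nu=\nu_0/\|\nu_0\|_1$ has $\overline N(\nu)\le1$ and $H_2(\nu)\le\tau^2/t$. The latter is at most $(et)^{-1/2}$ for large $t$.

**Type III.** Choose $a\ne b$ with $Q_a(Z_b)=0$. Then $Q_a=(1+\phi)Q_b$, where $\phi$ has mean zero and finite variance $\tau^2$ under $Q_b$. Set

$$J=\Big\lfloor\Big(\frac t{2e^2(1+\tau^2)}\Big)^{1/3}\Big\rfloor,\qquad\mathcal L=\{i^2:0\le i\le J\}\cup\{2,3\}.$$

Take $t$ large enough that $J\ge2$. All elements of $\mathcal L$ are then at most $J^2\le t$.

For $\ell\in\mathcal L$, let $\beta_\ell$ be proportional to $\prod_{\ell'\in\mathcal L\setminus\{\ell\}}(\ell-\ell')^{-1}$, normalized so that $\sum_\ell|\beta_\ell|=1$. These are divided-difference weights on $J+3$ nodes, so they annihilate polynomials of degree at most $J+1$. For $1\le i\le J$,

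$$\prod_{0\le j\le J,\ j\ne i}|i^2-j^2|=\tfrac12(J-i)!(J+i)!\ge\tfrac12(J!)^2.$$

The product of the nonzero nodes is $6(J!)^2$. Therefore $|\beta_{i^2}|\le12|\beta_0|/|(i^2-2)(i^2-3)|$, and

$$\sum_\ell\ell\,|\beta_\ell|\le3+\sum_{i\ge2}\frac{12i^2}{(i^2-2)(i^2-3)}=:C_0<\infty.$$

Let $P_\ell$ be uniform on the strings in $\{a,b\}^t$ with exactly $\ell$ entries $a$. Then $\nu=\sum_\ell\beta_\ell P_\ell$ has norm one and $\overline N(\nu)\le C_0$.

A uniform $\ell$-subset of $[t]$ contains a given $i$-subset with probability $\binom\ell i/\binom ti$. The density of $Q\nu$ with respect to $Q_b^{\otimes t}$ is thus

$$\sum_{E\subseteq[t]}\frac{\alpha_{|E|}}{\binom t{|E|}}\prod_{j\in E}\phi(s_j),\qquad\alpha_i=\sum_\ell\beta_\ell\binom\ell i.$$

We have $\alpha_i=0$ for $i\le J+1$, and $|\alpha_i|\le(eJ^2/i)^i$ otherwise. Orthogonality and $\binom ti\ge(t/i)^i$ give

$$H_2(\nu)=\sum_{i=J+2}^t\frac{\alpha_i^2\tau^{2i}}{\binom ti}\le\sum_{i\ge J+2}\Big(\frac{e^2\tau^2J^4}{it}\Big)^i\le\sum_{i\ge J+2}2^{-i}\le2^{-J}.$$

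Since $J\asymp t^{1/3}$, the lemma follows. ∎

*Proof of Theorem 4.4.* In every type, Lemma A.2 with $\mu=\delta_b^{\otimes m}$ and $\gamma=\frac14\sqrt{d/n}$ gives a lower bound. Theorem 4.2, (3.1) and (3.3) give an upper bound. Together,

$$\tfrac1{16}\sqrt{d/n}\le\mathcal M_Q\le\min\big\{1,\ 2\sqrt{d/n}+2\varepsilon\big\}.\tag{A.8}$$

In Type IV, choose $\beta$ with $\|\beta\|_1=1$ and $Q\beta=0$. Apply Lemma A.2 to $\mu=\beta\otimes\delta_b^{\otimes(m-1)}$ and $\gamma=\min\{1/2,\varepsilon\}$. With (A.8), this proves (4.4).

For Types I–III, we have $1\le\lambda\le m$. We use two properties of $\Psi$:

$$\Psi(k)\le2\sqrt{k/k'}\,\Psi(k')\quad(0<k\le k'\le m),\qquad k^*\le\lambda\le\Psi(k^*)\le2\lambda.\tag{A.9}$$

Both are immediate in Types I and III. In Type II, the first follows from $y(1+\log(1/y))\le2\sqrt y$ for $0<y\le1$. For the second, put $y=\log(em/\lambda)\ge1$. Then $k^*=\lambda/y$ and $\Psi(k^*)=\lambda(1+y^{-1}\log y)$.

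**Upper bound.** Let $C$ be the constant in $\Lambda_k$. Choose $\eta\in(0,1]$ with $16C\sqrt\eta\le1$, and put $k=\lfloor\eta k^*\rfloor$. If $k=0$, then $k^*<1/\eta$ and (A.8) suffices.

Otherwise, $k+1\asymp1+k^*$, and (A.9) gives $\Lambda_k\le e^{\lambda/4}$. In Types II and III, the definition of $\lambda$ yields

$$\Lambda_k\sqrt{d/n}\le e^{-\lambda/4}\sqrt{ed/n+\varepsilon^2}\le\sqrt{ed/n}+\frac{4\varepsilon}{1+k^*}.$$

In Type I, the same bound holds for $\Lambda_k\sqrt{\min\{1,\varepsilon\}\,d/n}$, because $\min\{1,\varepsilon\}(ed/n+\varepsilon)\le ed/n+\varepsilon^2$. Theorem 4.3 now gives the upper bound in (4.4).

**Lower bound.** Take $b,c,C_0,t_0$ from Lemma A.3, and now set

$$\eta=\min\{1,(c/16)^2\},\qquad C_Q=2t_0/\eta,\qquad k=\lceil k^*/\eta\rceil,\qquad t=\lfloor m/k\rfloor.$$

Since $k\le2\lambda/\eta$ and $m\ge C_Q\lambda$, we have $t\ge t_0$. Also $m/k\le2t$, so $\psi(t)\ge\psi(m/k)/2$.

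With $\nu$ from Lemma A.3, let $\mu=\nu^{\otimes k}\otimes\delta_b^{\otimes(m-kt)}$. Then $\|\mu\|_1=1$ and $\overline N(\mu)\le C_0k$. By (A.9), $\Psi(k)\ge\lambda/(2\sqrt\eta)$. Therefore

$$H(\mu)\le e^{-c\Psi(k)/2}\le e^{-4\lambda}\le e^{-\lambda}/16.$$

Take $\gamma=\min\{1/2,\varepsilon/(C_0k)\}\le\varepsilon$. In Type I, $\gamma n/d\le e^\lambda$. In Types II and III, $\gamma^2n/d\le e^\lambda$. Lemma A.2 applies in each case and gives

$$\mathcal M_Q\ge\gamma/4\gtrsim\min\{1,\ \varepsilon/(1+k^*)\}.$$

Combining this with (A.8) proves (4.4). ∎

### A.5. Proof of Corollary 4.5

The quantity $\mathcal M_Q$ is nondecreasing in $m$. Indeed, append to a given problem further WFs that always equal $b$, are estimated as $b$, and are ignored by $\mathcal F$. Their observations can be simulated, so a learner for the enlarged problem yields one for the original problem.

In Types I–III, $\lambda\sim\log n$. For indices with $m_n<C_Q\lambda$, monotonicity and Theorem 4.4 at $m=\lceil C_Q\lambda\rceil$ give $\mathcal M_Q=O(1/\log n)$. The stated growth conditions also hold along these indices.

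Along the remaining indices, Theorem 4.4 shows that $\mathcal M_Q\to0$ exactly when $k^*\to\infty$. Substituting the values of $k^*$ gives the first three assertions. In Type IV, $k^*=0$, so the risk stays bounded away from zero. ∎

## B. Limitation

Theorems 4.3 and 4.4 require a known channel that acts independently across WFs, and the uniform complexity bound (3.3). Their constants depend on the channel and have not been optimized. For Type III, the stochastic term is controlled in expectation only.

The matching bounds require $m\ge C_Q\lambda$. For smaller $m$, Theorem 4.3 and Corollary 4.5 still apply, but we do not determine the risk up to a constant factor.

The results are statistical. The corrected objective has signed weights and need not be convex, and we have not evaluated it experimentally.
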